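\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ud}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}

\title{Relative Performance Games for Two Populations with Poisson Common Noise: A Short Proof under Weak Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Li, Liang and Yu on the exponential-utility portfolio game between two populations, one exposed to idiosyncratic and the other to common Poisson jumps. We assume bounded types, nondegenerate Brownian risk, and competition weights that are small relative to the mean of a ratio of the two common-noise coefficients. Then the mean field game and, almost surely, all large finite games with independently sampled types have exactly one deterministic equilibrium, and the Nash equilibria converge to the mean field equilibrium. One change of measure replaces the HJB equations, and one comparison inequality gives both the contraction and the convergence. Our ratio condition is weaker than the bound used in the original estimate, and an example shows that the uniqueness assertion is false if it is omitted. Without it, existence, uniqueness in a ball and convergence still hold for small weights.
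\end{abstract}

\noindent\textbf{Keywords}: relative performance, mean field game, Poisson common noise, Nash equilibrium, comparison inequality.

\section{Introduction}

Mean field games (MFGs), which go back to Lasry and Lions \cite{LL} and Huang et al.\ \cite{HCM}, describe competition among many agents through a representative agent and a consistency condition. Portfolio choice under relative performance is one of their most tractable applications. Espinosa and Touzi \cite{ET} treated finitely many investors who compare their wealth with that of their peers. Lacker and Zariphopoulou \cite{LZ} found explicit constant equilibria when each investor trades her own stock, and Fu and Zhou \cite{FZ} allowed random coefficients.

Jumps in prices make the equilibrium equations nonlinear. Under power utility, Bo et al.\ \cite{BWY} studied contagious jumps, Bank and Sedrakjan \cite{BS} studied jump signals, and Jiang et al.\ \cite{JLWZ} added consumption. Under exponential utility, Becherer and Hesse \cite{BH} obtained unique equilibria without small competition weights, in a common market where the jumps enter through liabilities. Lu et al.\ \cite{LHYZ} derived the first-order system of a finite game with idiosyncratic and common jumps in prices, and gave conditions for unique solvability in a bounded region.

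The closest work is that of Li, Liang and Yu \cite{LLY}, whose two-population model we use. Their main result \cite[Theorems 3, 4, 7--9]{LLY} has three parts, for competition weights below a threshold determined by the common-noise coefficients of the second population:
\begin{enumerate}
\item the MFG has a unique deterministic mean field equilibrium (MFE), given by the unique solution of a system in $\R^3$;
\item the analogous system for $N_1+N_2$ players has a unique solution, which gives a Nash equilibrium;
\item this Nash equilibrium converges to the MFE as $N_1,N_2\to\infty$.
\end{enumerate}
Their proof solves HJB equations for the representative agent and for the players of each population, and applies a verification theorem. It then differentiates the best responses implicitly and bounds a Jacobian in the Euclidean norm, once for each game.

We prove all three parts from two lemmas, each of which covers both populations and both games. Lemma \ref{lem:foc} identifies the first-order condition as the drift of the stock under a tilted measure, so that optimality is Jensen's inequality. Lemma \ref{lem:comp} observes that this condition is a sum of three monotone functions, whose arguments cannot all move in the same direction. The resulting inequality gives the contraction in the maximum norm and the finite-population error, without differentiating the best response.

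The only standing assumption listed in \cite{LLY} is that the types are bounded. Our statements contain two more, both used there tacitly in a stronger form. One is nondegeneracy of the Brownian risk (Assumption \ref{ass}). The other is integrability of the ratio $\kappa$ in \eqref{eq:kappa}, under which the threshold is $1/(2\E_2\kappa)$. Neither can be omitted. In particular, Proposition \ref{prop:example} gives a bounded model with two equilibria for arbitrarily small weights, so part 1 is false as literally stated in \cite{LLY}. Proposition \ref{prop:local} shows that, without the ratio condition, the three parts still hold with uniqueness restricted to a ball and a threshold that depends on the other parameters too.

The three-dimensional system, the use of Banach's theorem and the comparison of fixed points in Section \ref{sec:conv} are taken from \cite{LLY}. The tilting in Lemma \ref{lem:foc} is the classical Esscher argument for exponential utility; see Kallsen \cite{K} and Kallsen and Shiryaev \cite{KS}. Deriving a maximum-norm contraction from monotonicity is an old idea, familiar from Blackwell \cite{B}. We have not seen it applied to these games.

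Section \ref{sec:mfg} sets up the model, proves the two lemmas and solves the MFG. Section \ref{sec:finite} treats the finite game and Section \ref{sec:conv} the limit. Section \ref{sec:disc}, which the main proof does not use, discusses the ratio condition.

\section{Problem Formulation and the Mean Field Game}\label{sec:mfg}

Fix $T>0$. The common noise consists of a Brownian motion $W^0$ and a Poisson process $M^0$ of rate $\nu_0>0$, and generates the filtration $\F^0$. Each agent also has a private Brownian motion $W$ and a private Poisson process $M$ of rate $\nu_1>0$. (The Poisson measures of \cite{LLY} enter only through their total counts.) Tildes denote compensation. Each agent has a type
\[
\zeta=(\xi,\delta,\lambda_1,\lambda_2,\mu,\sigma,\sigma_0,\beta,\gamma),
\]
with $\gamma=0$ in population 1 and $\beta=0$ in population 2. The coefficients $\beta$ and $\gamma$ are called $\gamma^1$ and $\gamma^2$ in \cite{LLY}. We write $\E_p$ for expectation in population $p$.

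The noises are independent of one another and of the types. We use any filtration, satisfying the usual conditions, to which the noises are adapted, in which their increments are independent of the past, and in which the types are known at time $0$. An agent's return and wealth are
\[
S_t=\mu t+\sigma W_t+\sigma_0W^0_t+\beta\tilde M_t+\gamma\tilde M^0_t,
\qquad X^\pi_t=\xi+\int_0^t\pi_s\,\ud S_s .
\]
A strategy $\pi$ is \emph{admissible} if it is predictable, $\int_0^T\pi_t^2\,\ud t<\infty$ a.s., and $\E\sup_t|X^\pi_t|^2<\infty$. An admissible strategy is \emph{deterministic} if it is a Borel function of time and the agent's type.

\begin{assumption}\label{ass}
In both populations the type is bounded, $\delta>0$, $\sigma^2+\sigma_0^2>0$, and
\[
w:=\frac1{\delta(\sigma^2+\sigma_0^2)}\quad\text{satisfies}\quad \E_p w^2<\infty .
\]
\end{assumption}

The last condition is needed even without competition or jumps: for $\mu=1$ the optimal position is then $w$, which is admissible only if $\E_pw^2<\infty$.

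Throughout, \emph{a quotient with denominator zero is read as zero}, and $\|\cdot\|$ is the maximum norm on $\R^3$. Set
\begin{equation}\label{eq:kappa}
\Lambda=|\lambda_1|+|\lambda_2|,\qquad
\kappa=\max\Big\{1,\Big|\frac{\sigma_0}{\gamma}\Big|,\Big|\frac{\gamma}{\sigma_0}\Big|\Big\},\qquad
L=\max_{p=1,2}\E_p[\kappa\Lambda].
\end{equation}
Note that $\kappa=1$ in population 1.

The following problem covers both games. The constant $\theta$ is the weight of the agent's own wealth in her benchmark.

\begin{problem}\label{prob}
Given $\theta<1$ and a random variable $Y$, the benchmark is $H=\theta X_T^\pi+Y$. Maximize
\[
J(\pi)=\E\Big[-\frac1\delta e^{-\delta Z^\pi}\Big],\qquad Z^\pi=X^\pi_T-H=(1-\theta)X^\pi_T-Y,
\]
over admissible $\pi$. A \emph{best response} is a maximizer with $J(\pi)>-\infty$.
\end{problem}

\begin{definition}
A pair $(\pi^1,\pi^2)$, with wealth processes $X^1,X^2$, is an MFE if each $\pi^p$ is a best response for the representative agent of population $p$, with $\theta=0$ and
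\[
Y=\lambda_1\E[X^1_T\mid\F^0_T]+\lambda_2\E[X^2_T\mid\F^0_T].
\]
\end{definition}

\subsection{Solution of the auxiliary problem}

Fix a deterministic strategy $\pi$, and suppose that when the agent uses it her benchmark is
\begin{equation}\label{eq:H}
H=\theta\int_0^T\pi_t\,(\sigma\,\ud W_t+\beta\,\ud\tilde M_t)+\int_0^Tu_t\,\ud W^0_t+\int_0^Tv_t\,\ud\tilde M^0_t+H'.
\end{equation}
Here, given the types, $u,v\in L^2[0,T]$ are nonrandom, and $H'$ is a constant plus integrals of nonrandom functions against other agents' private noises. Define
\begin{equation}\label{eq:g}
\begin{aligned}
g(\pi;\theta,u,v)={}&\delta\sigma^2(1-\theta)\pi+\nu_1\beta\big(1-e^{-\delta\beta(1-\theta)\pi}\big)\\
&+\delta\sigma_0(\sigma_0\pi-u)+\nu_0\gamma\big(1-e^{-\delta(\gamma\pi-v)}\big)-\mu,
\end{aligned}
\end{equation}
and write $g_t=g(\pi_t;\theta,u_t,v_t)$. Up to a factor $\delta$, \eqref{eq:g} specializes to the functions $g^p$ and $g^{p,i}$ of \cite{LLY}.

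\begin{lemma}\label{lem:foc}
\textup{(a)} If $\pi$ and all the integrands in $H$ are constant in time and $g_t=0$, then $\pi$ maximizes $J$.

\textup{(b)} If $\pi$ is a best response, then $g_t=0$ for almost every $(t,\omega)$.
\end{lemma}

\begin{proof}
In both cases $\rho=\E[\delta^{-1}e^{-\delta Z^\pi}\mid\text{types}]$ is a.s.\ finite. Define $\ud\Q/\ud\p=\delta^{-1}e^{-\delta Z^\pi}/\rho$ and $c=\delta(1-\theta)>0$. For every admissible $\pi+h$,
\begin{equation}\label{eq:tilt}
-J(\pi+h)=\E_\Q\Big[\rho\,\exp\Big(-c\int_0^Th_t\,\ud S_t\Big)\Big].
\end{equation}
Given the types, the density is a product of one factor for each noise. We use Girsanov's theorem for a nonrandom $a\in L^2[0,T]$ \cite[Chapter III]{JS}: weighting by $\exp\int a\,\ud W$ gives $W$ the drift $a_t$, and weighting by $\exp\int a\,\ud M$, if this has finite mean, multiplies the intensity of $M$ by $e^{a_t}$. Thus, under $\Q$, the processes $W,W^0$ have drifts
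\[
-c\sigma\pi_t,\qquad -\delta(\sigma_0\pi_t-u_t),
\]
and $M,M^0$ have intensities
\[
\nu_1e^{-c\beta\pi_t},\qquad \nu_0e^{-\delta(\gamma\pi_t-v_t)}.
\]
Adding up the contributions, \emph{the drift of $S$ under $\Q$ is $-g_t$}.

(a) Condition on the types. Then $S$ is a square-integrable L\'evy martingale under $\Q$, so $\int h\,\ud S=X^{\pi+h}-X^\pi$ is a local $\Q$-martingale. Its supremum lies in $L^2(\p)$ by admissibility. So does $\ud\Q/\ud\p$, since $Z^\pi$ has all exponential moments. By Cauchy--Schwarz the supremum is $\Q$-integrable, and hence $\int_0^Th\,\ud S$ has conditional mean zero. Jensen's inequality in \eqref{eq:tilt} gives $-J(\pi+h)\geq\E_\Q\rho=-J(\pi)$.

(b) Take $h=r\mathbf 1_\Gamma$, where $r\in\R$ and $\Gamma$ is the set of times and types at which $|\pi_t|+|u_t|+|v_t|\leq n$ and $g_t>0$. The drifts and intensities above are bounded on $\Gamma$, and $\rho$ is integrable, so \eqref{eq:tilt} can be differentiated in $r$ under the expectation. It is minimal at $r=0$, whence $\E_\Q[\rho c\int_0^T\mathbf 1_\Gamma\, g_t\,\ud t]=0$. Thus $\Gamma$ is null for every $n$. The same argument applies to $g_t<0$.
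\end{proof}

\subsection{Comparison of best responses}

The slope of $g$ in $\pi$ is at least $\delta((1-\theta)\sigma^2+\sigma_0^2)>0$. So $g$ has a unique root $b(\theta,u,v)$, which is continuous in its arguments and in the type. For $m=(x_1,x_2,y)\in\R^3$ put
\begin{equation}\label{eq:uv}
u=\lambda_1x_1+\lambda_2x_2,\qquad v=\lambda_2y,\qquad b_\theta(m)=b(\theta,u,v).
\end{equation}

\begin{lemma}\label{lem:comp}
Let $b=b(\theta,u,v)$ and $b'=b(\theta',u',v')$, with the same type and $\theta,\theta'<1$. Then
\begin{equation}\label{eq:comp}
|b-b'|\leq\max\Big\{\frac{|\theta-\theta'|}{1-\theta}\,|b'|,\ \Big|\frac{u-u'}{\sigma_0}\Big|,\ \Big|\frac{v-v'}{\gamma}\Big|\Big\}.
\end{equation}
In particular,
\begin{equation}\label{eq:lip}
\max\{|\sigma_0|,|\gamma|\}\,|b_\theta(m)-b_\theta(m')|\leq\kappa\Lambda\,\|m-m'\|.
\end{equation}
\end{lemma}

\begin{proof}
Write
\[
g+\mu=f_1\big((1-\theta)\pi\big)+f_2(\pi-u/\sigma_0)+f_3(\pi-v/\gamma),
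\]
where
\[
f_1(r)=\delta\sigma^2r+\nu_1\beta(1-e^{-\delta\beta r}),\qquad f_2(r)=\delta\sigma_0^2r,\qquad f_3(r)=\nu_0\gamma(1-e^{-\delta\gamma r}).
\]
These functions are nondecreasing, and $f_1$ or $f_2$ is strictly increasing. Between the two roots their arguments change by
\[
(1-\theta)(b-b')-(\theta-\theta')b',\qquad b-b'-\frac{u-u'}{\sigma_0},\qquad b-b'-\frac{v-v'}{\gamma}.
\]
If \eqref{eq:comp} failed, the three changes would be all positive or all negative, and $g$ could not vanish at both roots. For \eqref{eq:lip}, take $\theta=\theta'$ and use $|u-u'|,|v-v'|\leq\Lambda\|m-m'\|$.
\end{proof}

\subsection{The mean field equilibrium}

The consistency system of \cite{LLY} is $m=R(m)$, where
\[
R(m)=\big(\E_1[\sigma_0b_0(m)],\ \E_2[\sigma_0b_0(m)],\ \E_2[\gamma b_0(m)]\big).
\]
The slope bound gives $|b_0(m)|\leq w\,|g(0;0,u,v)|\leq C_mw$ for a constant $C_m$. Hence $R$ is well defined and the constant strategy $b_0(m)$ is admissible.

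\begin{theorem}\label{thm:mfg}
Suppose that Assumption \ref{ass} holds and $L<1$. Then $R$ has a unique fixed point $m^*\in\R^3$. The strategy $\pi^*=b_0(m^*)$, evaluated at each agent's type, is an MFE. Up to null sets it is the only deterministic MFE.
\end{theorem}

\begin{proof}
For a pair of deterministic strategies let
\begin{equation}\label{eq:mt}
m_t=\big(\E_1[\sigma_0\pi_t],\ \E_2[\sigma_0\pi_t],\ \E_2[\gamma\pi_t]\big),
\end{equation}
which is square integrable in $t$ by admissibility. Conditioning on $\F^0_T$ averages out the types and private noises. So each benchmark has the form \eqref{eq:H}, with $\theta=0$ and with $u_t,v_t$ obtained from $m_t$ by \eqref{eq:uv}.

If $m=R(m)$, the strategies $b_0(m)$ give $m_t=m$, and they maximize $J$ by Lemma \ref{lem:foc}(a). The maximum is finite, since $J(0)\geq-C\,\E_p[1/\delta]$ and $1/\delta\leq Cw$. Thus every fixed point gives an MFE. Conversely, in a deterministic MFE, Lemma \ref{lem:foc}(b) gives $\pi_t=b_0(m_t)$, and hence $m_t=R(m_t)$, for almost every $t$.

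Finally, averaging \eqref{eq:lip} gives $\|R(m)-R(m')\|\leq L\|m-m'\|$. By Banach's theorem $R$ has exactly one fixed point.
\end{proof}

\section{The Game with $N_1+N_2$ Players}\label{sec:finite}

Let $N=(N_1,N_2)$. Population $p$ now has $N_p$ players, whose types $\zeta_i$ are fixed and known, with $\delta>0$ and $\sigma^2+\sigma_0^2>0$. Write $\E^N_p$ for the average over these players. The benchmark of player $i$ is
\[
H_i=\lambda_{1,i}\,\E^N_1[X_T]+\lambda_{2,i}\,\E^N_2[X_T].
\]
If she belongs to population $p$, she faces Problem \ref{prob} with $\theta_i=\lambda_{p,i}/N_p$.

\begin{definition}
A profile of admissible strategies is a Nash equilibrium if each of them is a best response to the others.
\end{definition}

Set $L_N=\max_p\E^N_p[\kappa\Lambda]$, and note that $|\theta_i|\leq L_N$. When $L_N<1$, the system of \cite{LLY} for the finite game is $m=R_N(m)$, where
\[
R_N(m)=\big(\E^N_1[\sigma_0b_\theta(m)],\ \E^N_2[\sigma_0b_\theta(m)],\ \E^N_2[\gamma b_\theta(m)]\big)
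\]
and each summand uses the player's own $\zeta_i$ and $\theta_i$.

\begin{theorem}\label{thm:nash}
If $L_N<1$, then $R_N$ has a unique fixed point $m_N\in\R^3$. The profile $\pi^N_i=b_{\theta_i}(m_N)$ is a Nash equilibrium. Up to null sets it is the only deterministic one.
\end{theorem}

\begin{proof}
For a deterministic profile define $m_t$ by \eqref{eq:mt} with $\E_p^N$ in place of $\E_p$. Then $H_i$ has the form \eqref{eq:H}, with $\theta=\theta_i$ and with $u_t,v_t$ given by \eqref{eq:uv}. By Lemma \ref{lem:foc}(a), a fixed point of $R_N$ gives a Nash equilibrium; the utilities are finite because the strategies are constant. By Lemma \ref{lem:foc}(b), a deterministic Nash equilibrium satisfies $\pi_{i,t}=b_{\theta_i}(m_t)$, and hence $m_t=R_N(m_t)$, for almost every $t$. By \eqref{eq:lip}, $R_N$ is a contraction with constant $L_N$.
\end{proof}

\section{From the Finite Game to the MFG}\label{sec:conv}

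The types in each population are now the first $N_p$ terms of an i.i.d.\ sequence with the law of that population.

\begin{theorem}\label{thm:conv}
Suppose that Assumption \ref{ass} holds and $L<1$, and let $N_1,N_2\to\infty$.
\begin{enumerate}
\item[\textup{(a)}] For every type and every $(u,v)$, $\ b(\lambda_p/N_p,u,v)\to b(0,u,v)$.
\item[\textup{(b)}] Almost surely, $L_N<1$ eventually, $m_N\to m^*$, and $\pi^N_i\to\pi^*(\zeta_i)$ for each fixed player $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $|\theta|\leq1/2$, inequality \eqref{eq:comp} gives
\[
|b(\theta,u,v)-b(0,u,v)|\leq2|\theta|\,|b(0,u,v)|,
\]
which proves (a). Since $|\theta_i|\leq C/N_p$, it also shows that, for large $N_1,N_2$, the vector $R_N(m^*)$ differs from
\[
\big(\E^N_1[\sigma_0\pi^*],\ \E^N_2[\sigma_0\pi^*],\ \E^N_2[\gamma\pi^*]\big)
\]
by at most $C\sum_p\E^N_p|\pi^*|/N_p$. The strong law of large numbers therefore gives $R_N(m^*)\to R(m^*)=m^*$, as well as $L_N\to L<1$. Since $m_N=R_N(m_N)$,
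\[
\|m_N-m^*\|\leq L_N\|m_N-m^*\|+\|R_N(m^*)-m^*\|,
\]
so $m_N\to m^*$. Continuity of $b$ now gives $b_{\theta_i}(m_N)\to b_0(m^*)$ at the type $\zeta_i$.
\end{proof}

To state the result in the form of \cite{LLY}, let $\|\lambda\|_\infty$ be the essential supremum of $\max\{|\lambda_1|,|\lambda_2|\}$ over both populations.

\begin{corollary}\label{cor}
Suppose that Assumption \ref{ass} holds and $\E_2\kappa<\infty$. If
\[
\|\lambda\|_\infty<\epsilon:=\frac1{2\,\E_2\kappa},
\]
the conclusions of Theorems \ref{thm:mfg} and \ref{thm:conv} hold. If $\kappa\leq\bar\kappa$ a.s., the single threshold $1/(2\bar\kappa)$ serves for the MFG and, almost surely, for every finite game. For one given finite game no ratio condition is needed: Theorem \ref{thm:nash} applies below the threshold $1/(2\,\E^N_2\kappa)>0$.
\end{corollary}

\begin{proof}
We have $\Lambda\leq2\|\lambda\|_\infty$, $\kappa=1$ in population 1 and $\kappa\geq1$ in population 2. Hence $L\leq2\|\lambda\|_\infty\E_2\kappa$ and $L_N\leq2\|\lambda\|_\infty\E^N_2\kappa$.
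\end{proof}

As asserted in \cite{LLY}, these thresholds depend only on the coefficients $(\sigma_0,\gamma)$ of population 2.

\section{Discussion of the Ratio Condition}\label{sec:disc}

\subsection{Failure of uniqueness without the condition}

The contraction constant in \cite{LLY} contains both $1+(\sigma_0/\gamma)^2$ and $1+(\gamma/\sigma_0)^2$. The threshold printed there is
\[
\Big(6\operatorname*{ess\,sup}\,\min\big\{\sqrt{1+(\sigma_0/\gamma)^2},\ \sqrt{1+(\gamma/\sigma_0)^2}\big\}\Big)^{-1}.
\]
To control both terms one needs the maximum in place of the minimum. The threshold is then positive only for bounded $\kappa$, and it is less than a third of ours. The following example shows that the printed threshold, which equals $1/(6\sqrt2)$ there, cannot be kept, and that no positive threshold works for all bounded models.

\begin{proposition}\label{prop:example}
Let population 1 satisfy Assumption \ref{ass} with $\lambda_1=\lambda_2=0$. In population 2 let $\delta=\sigma=\sigma_0=\nu_0=1$, $\xi=\mu=\lambda_1=0$ and $\lambda_2=a$, and let $\gamma$ be uniform on $(0,1)$. For every $a\in(0,1)$, the map $R$ has at least two fixed points, and there are at least two constant MFEs.
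\end{proposition}

\begin{proof}
The first coordinate of $R$ is constant. In population 2 the root $b=b(u,v)$ solves
\[
2b=u+\gamma(e^{v-\gamma b}-1),
\]
and fixed points of $R$ correspond to solutions of
\[
u=a\,\E_2[b(u,v)],\qquad v=a\,\E_2[\gamma b(u,v)].
\]
One solution is $(0,0)$. The root is increasing in $u$ and $v$ and is $\frac12$-Lipschitz in $u$. For $u,v\geq0$ it is therefore nonnegative, and
\[
u-1\leq2b\leq u+e^v-1 .
\]
For each $v\geq0$ the first equation thus has a unique solution $u=U(v)\geq0$, continuous in $v$. Put $\phi(v)=a\,\E_2[\gamma b(U(v),v)]-v$.

At $v=1$ we have $2U\leq U+e-1$. So $U\leq e-1$, $b\leq e-1$, and $\phi(1)\leq(e-1)/2-1<0$.

As $v\to\infty$, the identity $e^{v-\gamma b(0,v)}=1+2b(0,v)/\gamma$ forces $\liminf b(0,v)/v\geq1/\gamma$. Since $\E_2[1/\gamma]=\infty$, Fatou's lemma gives
\[
U(v)/v\geq a\,\E_2[b(0,v)]/v\to\infty .
\]
Hence $\phi(v)\geq a(U(v)-1)/4-v>0$ for large $v$, and $\phi$ vanishes at some $v>1$.

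Both fixed points give MFEs, by the part of the proof of Theorem \ref{thm:mfg} that does not use $L<1$. They differ in the value of $\E_2[\gamma\pi]$.
\end{proof}

\subsection{What remains true without the condition}

\begin{proposition}\label{prop:local}
Under Assumption \ref{ass} alone there is $\epsilon>0$, depending only on $\nu_0$, on $\E_1w$ and $\E_2w$, and on bounds for the entries of the type other than $\lambda_1,\lambda_2$, with the following property. If $\|\lambda\|_\infty\leq\epsilon$, then $R$ has exactly one fixed point $m^*$ in the ball $K=\{\|m\|\leq1/\epsilon\}$. With i.i.d.\ types, almost surely, $R_N$ has exactly one fixed point $m_N$ in $K$ for all large $N_1,N_2$. These points give an MFE and Nash equilibria, $m_N\to m^*$, and $\pi_i^N\to\pi^*(\zeta_i)$ for each fixed player.
\end{proposition}

\begin{proof}
Take $\epsilon\leq1/2$. Then $|\theta|\leq1/2$, the slope of $g$ is at least $1/(2w)$, and $|u|,|v|\leq2$ for $m\in K$. Hence $|b_\theta(m)|\leq Cw$ on $K$, where $C$ denotes constants independent of $\epsilon$ and $\lambda$.

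At $\pi=b_\theta(m)$ we have $\nu_0|\gamma|e^{-\delta(\gamma\pi-v)}\leq C$. This is clear if $\gamma\pi\geq0$. Otherwise, multiply $g=0$ by the sign of $\gamma$ and discard the terms $f_1((1-\theta)\pi)$ and $\delta\sigma_0^2\pi$, which have the sign of $\pi$. This gives the bound $\nu_0|\gamma|+\delta|\sigma_0u|+|\mu|$.

Replacing $m$ by $m'\in K$ therefore changes $g$ at this $\pi$ by at most $C\epsilon\|m-m'\|$, so
\[
|b_\theta(m)-b_\theta(m')|\leq C\epsilon w\|m-m'\|.
\]
With $\bar w=\max_p\E_pw$, the map $R$ is thus bounded by $C\bar w$ on $K$ and has Lipschitz constant $C\epsilon\bar w$ there. The same holds for $R_N$ with $\max_p\E_p^Nw$, which tends to $\bar w$ a.s. Choose $\epsilon$ with $C\epsilon\bar w\leq1/4$. Then $R$, and eventually $R_N$, are $\frac12$-contractions of $K$ into itself. Their fixed points give equilibria as in Theorems \ref{thm:mfg} and \ref{thm:nash}, and the proof of Theorem \ref{thm:conv} applies with $1/2$ in place of $L_N$.
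\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} P. Bank and G. Sedrakjan. How much should we care about what others know? Jump signals in optimal investment under relative performance concerns. arXiv:2503.16039, 2025.

\bibitem{BH} D. Becherer and S. Hesse. Common noise by random measures: constructing mean-field equilibria for competitive investment and hedging. arXiv:2408.01175, 2024.

\bibitem{B} D. Blackwell. Discounted dynamic programming. \emph{Ann. Math. Statist.}, 36:226--235, 1965.

\bibitem{BWY} L. Bo, S. Wang and X. Yu. Mean field game of optimal relative investment with jump risk. arXiv:2108.00799, 2021.

\bibitem{ET} G.-E. Espinosa and N. Touzi. Optimal investment under relative performance concerns. \emph{Math. Finance}, 25:221--257, 2015.

\bibitem{FZ} G. Fu and C. Zhou. Mean field portfolio games. \emph{Finance Stoch.}, 27:189--231, 2023.

\bibitem{HCM} M. Huang, P. E. Caines and R. P. Malham\'e. Large-population cost-coupled LQG problems with nonuniform agents. \emph{IEEE Trans. Automat. Control}, 52:1560--1571, 2007.

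\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.

\bibitem{JLWZ} Y. Jiang, F. Li, Y. Wei and Z. Zheng. Mean field and $N$-agent games for optimal relative consumption-investment with jump risk and common noise. arXiv:2607.20845, 2026.

\bibitem{K} J. Kallsen. Optimal portfolios for exponential L\'evy processes. \emph{Math. Methods Oper. Res.}, 51:357--374, 2000.

\bibitem{KS} J. Kallsen and A. N. Shiryaev. The cumulant process and Esscher's change of measure. \emph{Finance Stoch.}, 6:397--428, 2002.

\bibitem{LZ} D. Lacker and T. Zariphopoulou. Mean field and $n$-agent games for optimal investment under relative performance criteria. \emph{Math. Finance}, 29:1003--1038, 2019.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{LLY} Y. Li, Z. Liang and X. Yu. Mean-field game of relative performance portfolio for two populations with Poisson common noise. arXiv:2511.15176, version of November 2025.

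\bibitem{LHYZ} L. Lu, R. Hu, X. Yang and Y. Zhu. Multi-agent relative investment games in a jump diffusion market with deep reinforcement learning algorithm. arXiv:2404.11967, 2024.

\end{thebibliography}

\end{document}
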